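# Regret in Differentially Private Online Aggregative Games With Delays: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Odeyomi, Ogunfunmi and Laba state an $O(1/\sqrt T)$ dynamic regret bound for a private, delay-tolerant dual averaging algorithm in online aggregative games. We show that this theorem is false, even after averaging over time: the algorithm has linear regret in a fixed three-agent game. We then prove a corrected theorem. A different algorithm attains the claimed time-averaged rate when the equilibrium path has bounded length and feedback is delayed but never lost. We show that neither condition can be dropped, for any algorithm. The proof uses one inequality about strongly monotone games and one telescoping sum, with no consensus estimates.

*Index Terms:* aggregative games, dynamic regret, delays, differential privacy.

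## I. Introduction

In an aggregative game, an agent's cost depends on its opponents through one summary of their actions, such as the total load on a power grid. When no coordinator announces this summary, the agents must recover it over a communication graph [2].

When costs change over time, performance is measured by regret against the moving Nash equilibrium. Duvocelle et al. [3] study equilibrium tracking in strongly monotone games. Meng et al. [4] bound this regret over a network with coupled constraints, and Liu et al. [5] treat aggregative games with delayed feedback.

The closest work is that of Odeyomi, Ogunfunmi and Laba [1], which combines unbalanced time-varying graphs, differential privacy, and variable communication and feedback delays. Its main result, [1, Theorem 1], cannot be given a simpler proof, because it is false. Its algorithm adapts distributed dual averaging [6], which drives all agents to a common action. At a Nash equilibrium, their actions generally differ.

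Our repair uses known tools. The telescoping sum with a path-length term is due to Zinkevich [7]. Splitting delayed regret into undelayed regret and a drift term follows Joulani et al. [8], and our single-agent estimate is a noisy version of the in-order case of Wan et al. [9, Theorem 1]. Treating network propagation as feedback delay appears in [10], [11]. Privacy comes from the Laplace mechanism [12] applied to gradients, in the manner of [13]. The need to restrict the comparator's movement is also well known [14], [15]. We prove every estimate that we use.

The contributions are the following.

- We refute [1, Theorem 1] with time-invariant costs and an interior equilibrium (Theorem 1).
- We show that no algorithm achieves the claimed rate if the equilibrium may move freely, or if delays may erase costs (Theorem 2).
- We prove a corrected bound for a replacement algorithm, which uses longer messages (Theorem 3). Its privacy loss does not grow with the horizon (Theorem 4).

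**Table I.** Cumulative regret bounds, where $P_T$ is the equilibrium path length.

| Work | Setting | Bound | Network analysis |
|---|---|---|---|
| [4] | fixed graph, coupled constraints | $O(T^{7/8}+T^{5/6}\sqrt{P_T})$ | spectral contraction |
| [1] | time-varying digraph, delays, privacy | $O(\sqrt T)$ claimed; false | virtual agents, matrix products |
| This paper | as in [1], with no lost costs | $O((1+P_T)\sqrt T)$ | reachability |

Sections II and III set up the model. Section IV describes both algorithms, Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $\Pi_S$ is the Euclidean projection onto a closed convex set $S$. This map is nonexpansive. A vector $n\sim\mathrm{Lap}(\sigma)^m$ has independent coordinates with density $e^{-|w|/\sigma}/(2\sigma)$. Each coordinate has mean $0$, mean absolute value $\sigma$ and variance $2\sigma^2$.

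### B. Graph Theory

The agents are $1,\dots,V$. In round $t$, agent $j$ can send to agent $i$ if $(i,j)\in\mathcal E(t)$. Every agent has a self-loop. Row $i$ of the weight matrix $W(t)$ is uniform on the in-neighbors of $i$. A graph is unbalanced if some agent's in-degree and out-degree differ.

## III. Problem Formulation

In round $t$, agent $i$ chooses $x_i(t)\in\Omega_i\subset\mathbb R^m$ before seeing its cost

$$f_{i,t}(x)=F_{i,t}(x_i,\Psi(x)),\qquad \Psi(x)=\frac1V\sum_{j=1}^V\psi_j(x_j).$$

Let $\Omega=\prod_i\Omega_i$. With $J\psi_i$ denoting the Jacobian, put

$$g_{i,t}(x_i,v)=\nabla_1F_{i,t}(x_i,v)+\tfrac1V J\psi_i(x_i)^{\top}\nabla_2F_{i,t}(x_i,v).$$

Then $g_{i,t}(x):=g_{i,t}(x_i,\Psi(x))$ is the gradient of $f_{i,t}$ in $x_i$. The pseudogradient is $g_t=(g_{1,t},\dots,g_{V,t})$.

**Definition 1.** A profile $x^*(t)$ is a Nash equilibrium if each $x_i^*(t)$ minimizes $f_{i,t}(\cdot,x_{-i}^*(t))$ over $\Omega_i$. The dynamic regret is $\mathrm{Reg}(T)=\sum_{t=1}^T r_t(x(t))$, where

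$$r_t(x)=\sum_{i=1}^V\big[f_{i,t}(x_i,x^*_{-i}(t))-f_{i,t}(x^*(t))\big]\ge0 .$$

The path length per agent is

$$P_T=\frac1V\sum_{i=1}^V\sum_{t=2}^T\|x_i^*(t)-x_i^*(t-1)\|.$$

### A. Necessary Assumptions

The numbering follows [1]. Costs, graphs and delays are arbitrary but fixed in advance.

**Assumption 1.** For some integer $B\ge1$, the union of $\mathcal E(kB),\dots,\mathcal E((k+1)B-1)$ is strongly connected for every $k\ge0$.

**Assumption 2.** Each $\Omega_i$ is nonempty, compact and convex, with diameter at most $\rho$. Each $F_{i,t}$ is convex and $C^1$, and each $\psi_i$ is $C^1$.

**Assumption 3.** For some $\mu>0$, we have $\langle g_t(x)-g_t(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $t$ and all $x,y\in\Omega$.

**Assumption 4.** For all $i$, $t$, $x\in\Omega$ and $y_i\in\Omega_i$:

(a) $\|g_{i,t}(x)\|\le L$;

(b) $f_{i,t}(y_i,x_{-i})\le f_{i,t}(x)+\langle g_{i,t}(x),y_i-x_i\rangle+\frac G2\|y_i-x_i\|^2$.

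**Assumption 5** (for Algorithm 1 only). On the common action set $\mathcal X$, the 1-strongly convex regularizer $\phi$ and its Bregman divergence satisfy $\phi(x_i^*(t))\le R^2/2$ and $B_\phi(x_i^*(t),\cdot)\le R^2$.

A continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution [16, Theorem 2.3.3]. Assumption 3 makes $f_{i,t}$ convex in $x_i$, so that solution is the unique equilibrium $x^*(t)$.

**Remark 1.** In [1], Assumption 4 is written with $\nabla_1F_{i,t}$ in place of $g_{i,t}$. If $\Omega_i$ has nonempty interior, letting $y_i\to x_i$ in that version of (b) forces the two vectors to coincide. That version is then a special case of ours. Theorem 1 covers both.

### B. Differential Privacy

**Definition 2.** Two families of costs satisfying Assumption 4(a) are adjacent if they differ in a single function $F_{i,s}$. An algorithm is $\epsilon$-differentially private if passing to an adjacent family changes the probability of any event by a factor of at most $e^\epsilon$. Events may depend on all actions and all messages.

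### C. Communication and Feedback Delays

**Assumption 6.** A message sent from $j$ to $i$ in round $t$ arrives in round $t+\tau_{ij}(t)$, where $0\le\tau_{ij}(t)\le\tilde\tau$ and $\tau_{ii}(t)=0$.

**Assumption 7.** After acting in round $t$, agent $i$ can evaluate the gradient of its cost from round $t-\tau_i(t)$, where $0\le\tau_i(t)\le\tilde\tau$.

The map $t\mapsto t-\tau_i(t)$ may skip rounds, so Assumption 7 allows some costs never to be seen. Our upper bound requires that every cost arrives.

**Assumption 7′.** The function $g_{i,s}(\cdot,\cdot)$ becomes available to agent $i$ after it acts in round $s$, and no later than the end of round $s+\tilde\tau$.

These delays may still vary across agents and rounds, and costs may arrive out of order.

## IV. Algorithm Design

Both algorithms use independent noise vectors $n_i(t)\sim\mathrm{Lap}(\sigma_t)^m$. Write $\sigma_{\max}=\max_{t\le T}\sigma_t$.

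**Algorithm 1** (from [1]). Start from $b_i(0)=0$ and $x_i(0)\in\mathcal X$. With $t'=t-\tau_i(t)$, set

$$b_i(t+1)=W_{ii}(t)b_i(t)+\sum_{\substack{j\ne i,\ s:\\ s+\tau_{ij}(s)=t}}W_{ij}(s)\big(b_j(s)+n_j(s)\big)+\frac{g_{i,t'}(x_i(t'),v_i(t'))}{y_{ii}(t)},\tag{1}$$

$$x_i(t+1)=\arg\min_{x\in\mathcal X}\big\{\langle b_i(t+1),x\rangle+\phi(x)/\eta_{t+1}\big\}.\tag{2}$$

Here $y_{ii}(t)=[W(t-1)\cdots W(0)]_{ii}$ and $y_{ii}(0)=1$. The self-weight is counted once, as in the row-stochastic matrix analyzed in [1]. The variable $v_i$ estimates the aggregate. We omit its update, since the counterexample works for arbitrary values of $v_i$.

In the replacement, an agent never mixes its gradients with those of others. It processes round $s$ once it knows the exact aggregate of that round, and it plays its latest iterate in the meantime.

**Algorithm 2** (agent $i$). Choose $z_i(1)\in\Omega_i$ and set $k=1$. In each round $t=1,2,\dots$:

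1. Play $x_i(t)=z_i(k)$ and store the record $(i,t,\psi_i(x_i(t)))$.
2. Send all stored records to the out-neighbors. Then store all arriving records.
3. While $g_{i,k}$ and all $V$ records of round $k$ are available, compute $\Psi(x(k))$, set
$$\tilde g_i(k)=g_{i,k}(x(k))+n_i(k),\qquad z_i(k+1)=\Pi_{\Omega_i}\big(z_i(k)-\eta_k\tilde g_i(k)\big),\tag{3}$$
and increase $k$ by one.

No agent skips a round, and these steps need no knowledge of $W(t)$, $B$ or $\tilde\tau$. The cost is message length. By Lemma 1 below, agents who know

$$D:=V(2B+\tilde\tau)$$

may discard a record once it is $D$ rounds old. A message then holds at most $VD$ records, whereas Algorithm 1 sends two vectors in $\mathbb R^m$.

## V. Theoretical Results

### A. Regret Analysis

Theorem 1 of [1] asserts that, under Assumptions 1–5 and with $\eta_t=\gamma/\sqrt{t+1}$, Algorithm 1 satisfies

$$\frac{\mathrm{Reg}(T)}V= O\!\left(\frac{\tilde\tau^2V\sigma_{\max}}{(1-\lambda)\sqrt T}\right),$$

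where $\lambda\in(0,1)$ is a mixing rate of the network. The left side is nondecreasing in $T$, so a time average is presumably intended. We refute even the weaker statement

$$\frac{\mathbb E\,\mathrm{Reg}(T)}{VT}= O\!\left(\frac{\tilde\tau^2V\sigma_{\max}}{(1-\lambda)\sqrt T}\right),\qquad \tilde\tau\ge1,\ \sigma_{\max}\ge1.\tag{4}$$

**Theorem 1.** For every $\tilde\tau$, there is a time-invariant three-agent game on a fixed unbalanced graph, satisfying Assumptions 1–7, on which Algorithm 1 with any step sizes $0<\eta_t\le\gamma/\sqrt t$ has

$$\mathbb E\,\mathrm{Reg}(T)\ge \frac T4-\gamma(24+\sigma_{\max})\sqrt T .$$

In particular, (4) fails for every $\gamma>0$ and every constant noise level.

*Proof:* See Appendix A.

**Remark 2.** The argument in [1] breaks in the proof of its Lemma 4. There, the comparator $x_i^*(t)$ is taken out of a sum over $i$, and it is then replaced by $x_i^*(t-1)$ to make a sum telescope. Theorem 1 exploits the dependence on $i$. Part (a) of the next theorem exploits the dependence on $t$.

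**Theorem 2.** Fix any randomized online algorithm and a horizon $T$. There are games satisfying Assumptions 2–4, with $\mu=1$, $\rho=2$, $G=1$ and $L=3$, for which the following hold even with unrestricted communication.

(a) For each integer $1\le K\le T$, one such game has $P_T\le K-1$ and $\mathbb E\,\mathrm{Reg}(T)/V\ge K/8$.

(b) Suppose that agents see only the costs specified in Assumption 7. Then for suitable delays with $\tilde\tau=1$, one such game has $P_T=0$ and $\mathbb E\,\mathrm{Reg}(T)/V\ge T/8$.

*Proof:* See Appendix B.

A correct version of (4) for this class of games must therefore change the algorithm, account for the movement of the equilibrium, and restrict the loss of feedback. These three changes suffice. The proof uses two lemmas.

**Lemma 1.** Under Assumptions 1, 6 and 7′, Algorithm 2 plays $x_i(t)=z_i(k_i(t))$, where $t-D<k_i(t)\le t$. The index $k_i(t)$ depends only on the graphs and delays.

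**Lemma 2.** Let $\kappa=\max\{1,G/(2\mu)\}$. Under Assumptions 2–4, every $x\in\Omega$ satisfies

$$r_t(x)\le\kappa\,\langle g_t(x),x-x^*(t)\rangle .$$

*Proofs:* See Appendix C.

**Theorem 3.** Let Assumptions 1–4, 6 and 7′ hold, and put $M=(L^2+2m\sigma_{\max}^2)^{1/2}$. For every $\gamma>0$ and $T\ge1$, Algorithm 2 with $\eta_t=\gamma/\sqrt{t+1}$ satisfies

$$\frac{\mathbb E\,\mathrm{Reg}(T)}{VT}\le\frac{\kappa}{\sqrt T}\left[\frac{\rho^2+2\rho P_T}{\gamma}+\gamma M(M+2DL)\right].\tag{5}$$

*Proof:* See Appendix D.

**Remark 3** (comparison with the claimed rate). If $P_T=O(1)$ and $\gamma=1/M$, the right side of (5) is

$$O\!\left(\frac{\sigma_{\max}+V(B+\tilde\tau)}{\sqrt T}\right).\tag{6}$$

To compare this with (4), recall how $\lambda$ enters [1]. Every entry of the product of the delay-augmented weight matrices from rounds $s,\dots,t$ is within $C\lambda^{t-s}$ of a number that is at least $\beta>0$. We may take $C\ge1\ge\beta$, and the $O(\cdot)$ in [1] suppresses both constants.

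All these entries are positive once $t-s>\ln(C/\beta)/(1-\lambda)$. A positive entry linking two agents requires a path between them in $\mathcal E(s)\cup\dots\cup\mathcal E(t)$. Hence Assumption 1 holds with $B=2+\lfloor\ln(C/\beta)/(1-\lambda)\rfloor$. Thus (6) gives (4) for Algorithm 2, with $\tilde\tau$ in place of $\tilde\tau^2$.

**Remark 4.** If a bound $P\ge P_T$ is known, optimizing $\gamma$ in (5) gives $\mathbb E\,\mathrm{Reg}(T)=O(\sqrt{T(1+P)})$. By Theorem 2(a), sublinear worst-case regret is therefore achievable exactly when $P=o(T)$. We do not claim that the rate itself is optimal.

**Remark 5.** Lemma 2 is what keeps the proof short. A common route, taken in [4], bounds $\sum_t\|x(t)-x^*(t)\|^2$ and then applies Lipschitz continuity and Cauchy–Schwarz. That would turn an $O(\sqrt T)$ estimate into $O(T^{3/4})$ regret. Lemma 2 avoids this loss, even when the equilibrium lies on the boundary of $\Omega$.

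### B. Privacy Analysis

**Theorem 4.** If $\sigma_t\ge2L\sqrt m/\epsilon$ for all $t$, then Algorithm 2 is $\epsilon$-differentially private over the whole horizon, for every $T$.

*Proof:* See Appendix E.

By comparison, the budget stated in [1, Theorem 2] is a sum over all $T$ rounds. As in the formal definition in [1], the protected objects are the cost functions. The relayed records are visible to all agents.

## VI. Conclusion

The regret theorem of [1] fails because its algorithm forces agreement and its bound ignores the movement of the equilibrium. Relaying the terms of the aggregate turns the network into one bounded delay. When no costs are lost, the claimed rate then holds with an added path-length term, by an elementary argument. We leave open whether (5) can be achieved under the same assumptions with messages of $O(m)$ numbers.

## Appendix A: Proof of Theorem 1

*The game.* Let $V=3$, $m=1$, $\mathcal X=\Omega_i=[-1,1]$, $\psi_i(x)=x$ and $\phi(x)=x^2/2$. Fix any $c\in[0,1]$ and set

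$$F_{i,t}(x,v)=\tfrac12(x-a_i)^2+c\,h(v),\qquad a=(\tfrac12,-\tfrac12,0),\qquad h(v)=\sqrt{1+v^2}-1 .$$

We have $h\ge0$, $h(0)=h'(0)=0$, $|h'|\le1$ and $0\le h''\le1$. Therefore

$$|g_{i,t}(x,v)|=|x-a_i+c\,h'(v)/3|\le2\qquad\text{for all }x\in[-1,1],\ v\in\mathbb R .$$

The pseudogradient is the gradient of the 1-strongly convex function $\frac12\|x-a\|^2+c\,h(\Psi(x))$. It vanishes at $a$ because $\Psi(a)=0$, so $x^*(t)=a$. Assumptions 2–5 hold with $\mu=1$ and $L=G=R=2$. For $c=0$, both versions of Assumption 4 in Remark 1 hold. For $c>0$, the costs depend on the aggregate.

*The network.* Take

$$W(t)=W=\begin{pmatrix}1/3&1/3&1/3\\1/3&1/3&1/3\\1/2&0&1/2\end{pmatrix}.$$

The graph is strongly connected. It is unbalanced, since agent 2 has in-degree 3 and out-degree 2. Give the link from 1 to 3 delay $\tilde\tau$ and all other links delay 0. Take any feedback delays $\tau_i(t)\le\min\{t,\tilde\tau\}$.

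Every entry of $W^2$ is at least $1/6$. For $t\ge2$, the rows of $W^t$ are convex combinations of the rows of $W^2$. The diagonals of $W^0$ and $W$ are at least $1/3$. Hence $y_{ii}(t)\ge1/6$ for all $t$, and the last term of (1) has absolute value at most 12.

*The regret.* The first two rows of $W$ are equal. When we subtract (1) for $i=2$ from (1) for $i=1$, all the terms $b_j(t)$ cancel, leaving

$$|b_1(t+1)-b_2(t+1)|\le24+\tfrac13|n_1(t)-n_2(t)| .$$

By (2), $x_i(t)=\Pi_{[-1,1]}(-\eta_tb_i(t))$ for $t\ge1$. So $\delta_t=x_1(t)-x_2(t)$ satisfies

$$\mathbb E|\delta_t|\le\gamma(24+\sigma_{\max})/\sqrt t .$$

On the other hand, $h\ge0$ and $p^2+q^2\ge\frac12(p-q)^2$ give

$$r_t(x(t))\ge\tfrac12\big(x_1(t)-\tfrac12\big)^2+\tfrac12\big(x_2(t)+\tfrac12\big)^2\ge\tfrac14(1-\delta_t)^2\ge\tfrac14-\tfrac12|\delta_t| .$$

Take expectations and sum, using $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$. ∎

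## Appendix B: Proof of Theorem 2

In both parts, $\Omega_i=[-1,1]$ and $\psi_i(x)=x$. If $u$ is uniform on $\{\pm\frac12\}$ and independent of $x$, then

$$\mathbb E\,\tfrac12(x-u)^2=\tfrac12\mathbb E\,x^2+\tfrac18\ge\tfrac18.\tag{7}$$

(a) Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm\frac12\}$, and put $u_t=u_K$ for $t>K$. Let $F_{i,t}(x,v)=\frac12(x-u_t)^2$. Then $x_i^*(t)=u_t$ and $P_T\le K-1$. For $t\le K$, the action $x_i(t)$ is independent of $u_t$. By (7), the expected regret averaged over the draws is at least $VK/8$, so some fixed sequence gives at least this much.

(b) Let $V=2$ and $s_t=(-1)^t$, and draw one $u$ uniformly from $\{\pm\frac12\}$. Set

$$f_{1,t}=\tfrac12\big((x_1-u)-s_t(x_2-u)\big)^2,\qquad f_{2,t}=\tfrac12\big((x_2-u)+s_t(x_1-u)\big)^2 .$$

Writing the opponent's action as $2v-x_i$ defines $F_{i,t}(x_i,v)$. It is the square of an affine function up to a factor $\frac12$, and hence convex. The pseudogradient is affine, and its matrix is the identity plus a skew-symmetric matrix. Thus $\mu=1$, $x^*(t)=(u,u)$ and $r_t(x)=\frac12\sum_i(x_i-u)^2$.

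Choose delays in $\{0,1\}$ so that $t-\tau_1(t)$ is always even and $t-\tau_2(t)$ is always odd. Every cost that either agent sees then equals $\frac12(x_1-x_2)^2$. All actions are therefore independent of $u$. By (7), one of the two values of $u$ gives $\mathbb E\,\mathrm{Reg}(T)/V\ge T/8$. ∎

## Appendix C: Proofs of Lemmas 1 and 2

*Lemma 1.* Suppose that a record is held by a nonempty proper subset $S$ of the agents when messages are sent in round $r$. Rounds $r,\dots,r+2B-1$ contain a full window from Assumption 1, so in one of them an edge leaves $S$. A new agent therefore holds the record before round $r+2B+\tilde\tau$.

After at most $V-1$ repetitions, everyone holds it. So all records and costs of round $s$ are available before round $s+D$. When agent $i$ acts in round $t$, it has thus processed every round $s\le t-D$, and it cannot yet have processed round $t$. Arrival times depend only on the graphs and delays. ∎

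*Lemma 2.* Write $x^*=x^*(t)$, $A=\langle g_t(x^*),x-x^*\rangle$ and $Q=\|x-x^*\|^2$. The agents' first-order optimality conditions give $A\ge0$. Applying Assumption 4(b) at $x^*$, and then Assumption 3, we obtain

$$r_t(x)\le A+\tfrac G2Q\le\kappa(A+\mu Q)\le\kappa\langle g_t(x),x-x^*\rangle .\qquad∎$$

## Appendix D: Proof of Theorem 3

Fix an agent $i$ and abbreviate

$$z_t=z_i(t),\qquad u_t=x_i^*(t),\qquad q_t=g_{i,t}(x(t)),\qquad \tilde q_t=q_t+n_i(t).$$

Set $u_{T+1}=u_T$. Recursion (3) defines $z_1,\dots,z_{T+1}$, whether or not the last updates are executed by round $T$.

By Lemma 1 and induction, $z_t$ and $x(t)$ depend only on noise vectors with time index below $t$. Hence

$$\mathbb E\langle\tilde q_t,z_t-u_t\rangle=\mathbb E\langle q_t,z_t-u_t\rangle,\qquad \mathbb E\|\tilde q_t\|^2\le M^2 .$$

Nonexpansiveness of the projection and the diameter bound give, respectively,

$$\|z_{t+1}-u_t\|^2\le\|z_t-u_t\|^2-2\eta_t\langle\tilde q_t,z_t-u_t\rangle+\eta_t^2\|\tilde q_t\|^2,$$

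$$\|z_{t+1}-u_{t+1}\|^2\le\|z_{t+1}-u_t\|^2+2\rho\|u_{t+1}-u_t\| .$$

Put $e_t=\mathbb E\|z_t-u_t\|^2\in[0,\rho^2]$. Combining the two inequalities and using $\eta_t\ge\eta_T$,

$$\mathbb E\langle q_t,z_t-u_t\rangle\le\frac{e_t-e_{t+1}}{2\eta_t}+\frac{\rho\|u_{t+1}-u_t\|}{\eta_T}+\frac{\eta_tM^2}2.\tag{8}$$

The agent plays $z_{k_i(t)}$ instead of $z_t$. Since $\|z_{s+1}-z_s\|\le\eta_s\|\tilde q_s\|$ and $\|q_t\|\le L$, Lemma 1 gives

$$\mathbb E\langle q_t,x_i(t)-z_t\rangle\le LM\sum_{s\ge1:\ t-D<s<t}\eta_s .\tag{9}$$

Add (8) and (9), and sum over $t\le T$. Each $\eta_s$ occurs in fewer than $D$ of the sums in (9). Since $1/\eta_t$ increases,

$$\sum_{t=1}^T\frac{e_t-e_{t+1}}{\eta_t}\le\frac{e_1}{\eta_1}+\sum_{t=2}^Te_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac{\rho^2}{\eta_T}.$$

Averaging over $i$ and applying Lemma 2 yields

$$\frac{\mathbb E\,\mathrm{Reg}(T)}V\le\kappa\left[\frac{\rho^2+2\rho P_T}{2\eta_T}+\Big(\frac{M^2}2+DLM\Big)\sum_{t=1}^T\eta_t\right].$$

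Finally, $1/(2\eta_T)\le\sqrt T/\gamma$ and $\sum_{t=1}^T\eta_t\le2\gamma\sqrt T$. Dividing by $T$ gives (5). ∎

## Appendix E: Proof of Theorem 4

Given the values $w_{j,t}$ of the noisy gradients $\tilde g_j(t)$ for $t\le T$, all actions and messages are determined without reference to the costs. Moreover, $x(t)=x(t;w)$ depends only on values with time index below $t$. The noisy gradients therefore have joint density

$$\prod_{t=1}^T\prod_{j=1}^V(2\sigma_t)^{-m}\exp\!\big(-\|w_{j,t}-g_{j,t}(x(t;w))\|_1/\sigma_t\big).$$

At a fixed $w$, replacing $F_{i,s}$ changes only the factor with $(j,t)=(i,s)$. The two gradients in that factor differ by at most $2L\sqrt m$ in the 1-norm. So the densities have ratio at most $\exp(2L\sqrt m/\sigma_s)\le e^\epsilon$. Integrating over the preimage of any event proves the claim. ∎
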